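\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\begin{document}

\title{High-SNR Limits of Constellation Shaping under Memoryless Mixed Gaussian-Impulsive Noise with $\alpha>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how close the mutual information of an $M$-point constellation can come to $\log M$ at high signal-to-noise ratio under mixed Gaussian-impulsive noise. The real noise samples are independent with tail index $\alpha>1$, the constellation has even dimension $n$, and its $p$-th moment is at most $P_0$. Let $\nu=MP_0^{-n/p}$. Uniformly over $M\ge2$ and $\nu\le1/2$, the least gap to $\log M$, over all point locations and probabilities, has order $\nu^{(1+\alpha)/2}(\log\min\{M,1/\nu\})^{n-2}$. An algebraic lattice attains this order, whereas every Kronecker product of one-dimensional constellations leaves a gap of order at least $\nu^{\alpha/n}$. For $n=2$ we also characterize the leading coefficient through an energy minimization problem. We then show that, as $M\to\infty$ and $\nu\to0$, the rescaled optimal planar inputs converge to an explicit compactly supported density, so generalized Gaussian shaping is strictly suboptimal in this regime.
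\end{abstract}

\section{Introduction}
Many communication links suffer from white Gaussian noise (WGN) together with impulsive noise (IN). The density of this mixed noise has a power tail, which changes the structure of good inputs. For example, under a moment constraint the capacity-achieving input has bounded support \cite{fahs}.

Qi and Wang \cite{qi} studied this channel under a $p$-th moment constraint with $1\le p<\alpha$, where $\alpha$ is the tail index. They showed that a generalized Gaussian input approaches capacity at high power. Their geometric shaping (GS) quantizes this input, for which they suggest a Kronecker product of scalar quantizers, and it is followed by probabilistic shaping (PS). In simulations the design has higher mutual information (MI) than several baselines. A later paper \cite{qi2} bases the shaping on cutoff rate bounds. These results raise the question of how much more MI any $M$-point constellation can deliver.

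For WGN alone, the high signal-to-noise ratio (SNR) behavior of the MI is governed by the minimum distance \cite{alvarado}. For IN it is known that rotation helps. H\"aring and Vinck \cite{haring} applied signal space diversity, developed for fading channels \cite{boutros}, to impulsive channels. Mahmood, Chitre and Armand \cite{mahmood1,mahmood2} showed that passband stable noise can yield independent in-phase and quadrature components, and that rotated or redesigned constellations then have much lower error rates. Lee \cite{lee} gave a reciprocal-distance upper bound on the error probability under isotropic Cauchy noise. We know of no converse over all constellations that matches such designs under mixed noise.

We assume independent real noise samples with $\alpha>1$ and an even dimension $n$. We study the \emph{loss} $\log M-I(X;Y)$ in terms of the point density $\nu=MP_0^{-n/p}$, where $P_0$ bounds the $p$-th moment. There are two contributions.
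\begin{itemize}
\item For all $M\ge2$ and $\nu\le1/2$, the least loss under joint GS and PS is $\nu^{(1+\alpha)/2}(\log\min\{M,1/\nu\})^{n-2}$, within factors that depend only on the noise, $p$ and $n$. Every Kronecker product loses at least a constant times $\nu^{\alpha/n}$. In the plane, the loss exponent of a product design can therefore be raised from at most $\alpha/2$ to $(1+\alpha)/2$, and no further.
\item For $n=2$ we derive the pair potential that replaces minimum distance as the high-SNR design criterion. When $M\to\infty$ and $\nu\to0$, the leading coefficient of the least loss is an energy constant times an explicit shaping factor. The optimal limiting density is unique and compactly supported.
\end{itemize}

Several tools are borrowed. The lattices are those of signal space diversity \cite{boutros} and of Frolov's cubature \cite{frolov}. Summing over boxes of many shapes follows Roth \cite{roth}. Cutting the plane into cells to find a limiting density follows Zador \cite{zador} and the theory of hypersingular Riesz energy \cite{hardin}. Our potential, however, is infinite on both coordinate axes, so joining the cells needs an additional argument.

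\section{Preliminary}
This section fixes the noise model and reduces the problem to a functional of point sets.

\subsection{Channel Noise Model}
We assume that the noise density $f$ is even, continuous and positive, and that
\begin{equation}\label{tail}
\lim_{|z|\to\infty}|z|^{1+\alpha}f(z)=c_f\in(0,\infty),\qquad\alpha>1.
\end{equation}
This covers both models of \cite{qi}. The first is the sum of independent Gaussian and symmetric $\alpha$-stable variables, $1<\alpha<2$. The stable density satisfies \eqref{tail} \cite{nolan}, and Gaussian convolution preserves \eqref{tail} by dominated convergence. The second is a mixture of a Gaussian density and a Student density, provided that the latter has positive weight.

Put $s=1+\alpha$ and $\beta=s/2>1$. Let $n=2k$, so that $k$ complex symbols are shaped jointly. The noise vector $N$ has density $F(y)=\prod_{i=1}^nf(y_i)$. Write $\langle z\rangle=\max\{1,|z|\}$ and $\Pi_S(y)=\prod_{i\in S}\langle y_i\rangle$, and let $\Pi(y)$ be the product over all coordinates. Then
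\begin{equation}\label{Fbound}
c\,\Pi(y)^{-s}\le F(y)\le C\,\Pi(y)^{-s}.
\end{equation}
Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $f$, $p$ and $n$. Information is measured in nats.

\subsection{Problem formulation}
Let $Y=X+N$ with $X$ independent of $N$, and fix $p>0$. A \emph{feasible input} consists of $M\ge2$ distinct points of $\mathbb R^n$ with arbitrary probabilities, possibly zero, such that $\mathbb E\|X\|^p\le P_0$ in the Euclidean norm. Define
\begin{equation}
\Delta(X)=\log M-I(X;Y),\quad L=P_0^{1/p},\quad \nu=M/L^n,\quad \ell=\log\min\{M,1/\nu\}.
\end{equation}
Let $\Delta^*$ be the infimum of $\Delta(X)$ over feasible inputs.

For nonnegative $u_j$, a finite set $A\subset\mathbb R^n$ and $v\ne0$, let
\begin{equation}
\cH(u_1,\dots,u_m)=\sum_ju_j\log\frac{\sum_iu_i}{u_j},\quad
\cE(A)=\int\cH\big((F(y-x))_{x\in A}\big)dy,\quad w(v)=\cE(\{0,v\}).
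\end{equation}
The equiprobable input on $A$ has loss $\cE(A)/|A|$. The function $\cH$ is homogeneous of degree one. It is nondecreasing in each argument, since $\partial_j\cH=\log(\sum_iu_i/u_j)\ge0$. For disjoint subsets $A_i$ of $A$,
\begin{equation}\label{add}
\sum_i\cE(A_i)\le\cE(A)\le\sum_{\{x,x'\}\subset A}w(x-x').
\end{equation}
The left inequality follows by dropping terms, and the right one from $\log(1+\sum t_i)\le\sum\log(1+t_i)$. The bound $\log(1+t)\le t^\theta/\theta$ gives
\begin{equation}\label{chernoff}
\cH(u_1,u_2)\le\frac{u_1^\theta u_2^{1-\theta}}{\theta(1-\theta)},\qquad0<\theta<1.
\end{equation}
The following lemma removes the probabilities from the converse problem.

\begin{lemma}\label{reduce}
Let $0<\epsilon<1/2$ and let $X$ be feasible with $\Delta(X)\le2\epsilon^4$. There is a set $A$ of at least $(1-2\epsilon)M$ of its points, each with probability at least $(1-\epsilon)/M$ and norm at most $(2/\epsilon)^{1/p}L$. Moreover, $\Delta(X)\ge(1-\epsilon)\cE(A)/M$.
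\end{lemma}
\begin{IEEEproof}
We have $\Delta(X)=(\log M-H(X))+H(X|Y)$. By Pinsker's inequality, $P_X$ is within total variation $\epsilon^2$ of the uniform law. So at most $\epsilon M$ points have probability below $(1-\epsilon)/M$. By the moment constraint, at most $\epsilon M$ of the others have $\|x\|^p>2P_0/\epsilon$. Let $A$ consist of the rest. Monotonicity and homogeneity give
\[
H(X|Y)=\int\cH\big((P_X(x)F(y-x))_x\big)dy\ge(1-\epsilon)\cE(A)/M.
\]
\end{IEEEproof}

Taking $\epsilon=1/16$, either $\Delta(X)\ge c$, or there is a set $A$ in an axis-parallel cube of side $L'=2\cdot32^{1/p}L$ with
\begin{equation}\label{core}
|A|\ge7M/8,\qquad\Delta(X)\ge\cE(A)/(2M).
\end{equation}

\section{Bounds on the Loss}
We first bound the loss from below, for products and then for all inputs. We then match the second bound and analyze the leading term in the plane.

\subsection{Lower bound}
By \eqref{Fbound}, the level sets of $F$ are comparable to the hyperbolic crosses $\cC_T=\{y:\Pi(y)\le T\}$. Information is lost where translates of a cross overlap. For $x\in A$, let $O_T(x)$ be the volume of the part of $x+\cC_T$ that lies in $x'+\cC_T$ for some other $x'\in A$.

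\begin{lemma}\label{overlap}
Let $T\ge1$, $1\le b\le B$ and $0<\|v\|_\infty\le B$.

(a) $\cE(A)\ge cT^{-s}\sum_{x\in A}O_T(x)$.

(b) If $v$ has only one nonzero coordinate, then $w(v)\ge cB^{-\alpha}$.

(c) If $\min_i|v_i|\le b$, then $w(v)\ge cB^{1-ks}/b$.
\end{lemma}
\begin{IEEEproof}
If $y$ lies in $m\ge2$ of the translates, then $m$ arguments of $\cH$ are at least $cT^{-s}$, so $\cH\ge cT^{-s}m\log2$. Integration gives (a).

For (b), suppose $v_1\ne0$. The box $[-B,B]\times[-1,1]^{n-1}$ lies in both $\cC_{2B}$ and $v+\cC_{2B}$, and (a) applies.

For (c), suppose $|v_1|\le b$. Consider the box given by $|y_i-v_i|\le1$ for $i\le k$, by $|y_i|\le1$ for $k<i<n$, and by $|y_n|\le B/b$. On it, $\Pi(y)$ and $\Pi(y-v)$ are at most $(2B)^k$. Its volume is at least $B/b$, and (a) applies again.
\end{IEEEproof}

\begin{theorem}\label{product}
Suppose the points of a feasible input lie on at most $M/q$ lines parallel to one coordinate axis, where $q\ge2$. Then $\Delta(X)\ge c\min\{1,q/L\}^\alpha$. In particular, if the constellation is a Kronecker product $A_1\times\dots\times A_n$ of subsets of $\mathbb R$ and $\nu\le1/2$, then for all feasible probabilities
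\begin{equation}
\Delta(X)\ge c\,\nu^{\alpha/n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We may assume \eqref{core}. Cut the part of each line inside the cube into $\lfloor q/2\rfloor$ equal segments. There are at most $M/2$ segments, each of length at most $4L'/q$. Pairing points within segments gives at least $3M/16$ disjoint pairs in $A$. Apply \eqref{add} and Lemma \ref{overlap}(b) with $B=\max\{1,4L'/q\}$. For a product, take $q=\max_i|A_i|\ge\max\{2,M^{1/n}\}$.
\end{IEEEproof}

A general constellation can avoid shared coordinates. It cannot avoid outputs that agree with one point in half of the coordinates and with another point in the other half. We count such outputs at many scales.

\begin{theorem}\label{converse}
For every $M\ge2$ and $\nu\le1/2$,
\begin{equation}
\Delta^*\ge c\,\nu^\beta\ell^{\,n-2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The right side is bounded, and $\Delta^*$ is nonincreasing in $P_0$. So we may assume that $\nu$ is below a small constant and that \eqref{core} holds. Put
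\[
r=\Big\lfloor\frac1n\log_2\frac M2\Big\rfloor,\quad D=2^{-r}L',\quad
m=\min\Big\{r,\Big\lfloor\frac{\log_2D}{4ks}\Big\rfloor\Big\},
\]
\[
\cJ=\Big\{j\in\mathbb Z^k:\|j\|_\infty\le m,\ \sum_ij_i=0\Big\}.
\]
Then $D^n\asymp1/\nu$, $D^{-ks}\asymp\nu^\beta$, $m+1\asymp\ell$ and $|\cJ|\asymp\ell^{k-1}$. Since $\nu$ is small, $|\cJ|\le\sqrt D/2$.

\emph{Step 1: Removing close pairs.} Call a pair \emph{close} if its difference satisfies $\|v\|_\infty\le2^{m+1}D$ and $\min_i|v_i|\le\sqrt D$. For such a pair, Lemma \ref{overlap}(c) gives
\[
w(v)\ge c\,2^{-ksm}D^{1/2-ks}\ge cD^{1/4-ks}\ge c\,\nu^\beta\ell^{n-2}.
\]
Take a maximal family of disjoint close pairs in $A$. If it has at least $M/16$ pairs, \eqref{add} finishes the proof. Otherwise delete its points. The remaining set $A'$ has at least $3M/4$ points and no close pair.

\emph{Step 2: Counting neighbors.} For $v\in\mathbb R^n$, let $a(v)$ be the number of $j\in\cJ$ with $|v_i|\le2^{j_i}D$ for all $i\le k$. Define $a'(v)$ in the same way from the last $k$ coordinates. Each $j\in\cJ\times\cJ$ partitions the cube into $2^{nr}\le M/2$ boxes with sides $2^{j_i}D$. In each partition, at least $M/4$ points of $A'$ share their box with another point of $A'$. Summing over the partitions gives
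\begin{equation}\label{count}
\sum_{x\in A'}\ \sum_{x'\in A'\setminus\{x\}}a(x'-x)\,a'(x'-x)\ge|\cJ|^2M/4.
\end{equation}

Let $S=\{1,\dots,k\}$, and note that $2^{j_i}D\ge1$. For each $j$ counted by $a(v)$, the numbers $j_i-\log_2(\langle v_i\rangle/D)$ are therefore nonnegative. Their sum is $t=\log_2(D^k/\Pi_S(v))$. If $a(v)>0$, it follows that $a(v)\le(t+1)^{k-1}\le C2^t$. The same argument applies to $a'$, so
\begin{equation}\label{weights}
a(v)\Pi_S(v)\le CD^k,\qquad a'(v)\Pi_{S^c}(v)\le CD^k.
\end{equation}

\emph{Step 3: Disjoint overlaps.} Fix $x\in A'$. Consider another $x'\in A'$ for which $v=x'-x$ has $a(v)a'(v)>0$. Let $Z(x')$ be the box centered at $(x'_1,\dots,x'_k,x_{k+1},\dots,x_n)$ with half-width $a'(v)$ in coordinate $1$, half-width $a(v)$ in coordinate $n$, and half-width $1$ elsewhere.

All half-widths are at most $\sqrt D/2$. Since $\|v\|_\infty\le2^mD$ and the pair is not close, every $|v_i|$ exceeds $\sqrt D$. Hence, for $y\in Z(x')$,
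\[
\Pi(y-x)\le2^k\Pi_S(v)a(v),\qquad\Pi(y-x')\le2^k\Pi_{S^c}(v)a'(v).
\]
By \eqref{weights}, $Z(x')$ lies in both $x+\cC_T$ and $x'+\cC_T$, where $T=CD^k$.

Two such neighbors $x',x''$ satisfy $\|x'-x''\|_\infty\le2^{m+1}D$ and are not close. Thus $|x'_1-x''_1|>\sqrt D$, and their boxes are disjoint. Within $A'$ we obtain $O_T(x)\ge\sum_{x'\ne x}a(x'-x)a'(x'-x)$. Lemma \ref{overlap}(a) and \eqref{count} now give
\[
\cE(A)\ge\cE(A')\ge cD^{-ks}|\cJ|^2M\ge cM\nu^\beta\ell^{n-2}.
\]
\end{IEEEproof}

\subsection{Upper bound}
Fix $\gamma=(1+\beta)/2$, so that $1<\gamma<\beta$. The next estimate shows that a pair contributes most when its coordinate differences split into two groups with comparable products.

\begin{lemma}\label{pair}
For $v\ne0$,
\begin{equation}\label{pairbound}
w(v)\le C\,\Pi(v)^{-\beta}\sum_{S\subset\{1,\dots,n\}}
\min\Big\{\frac{\Pi_S(v)}{\Pi_{S^c}(v)},\frac{\Pi_{S^c}(v)}{\Pi_S(v)}\Big\}^{\beta-\gamma}.
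\end{equation}
For $n=2$ this implies $w\le CU$, where $U(v)=\max\{|v_1|,|v_2|\}^{\gamma-s}\min\{|v_1|,|v_2|\}^{-\gamma}$.
\end{lemma}
\begin{IEEEproof}
Let $R_S$ be the set of $y$ for which $|y_i-v_i|<|y_i|$ holds exactly when $i\in S$. On $R_S$, put $z_i=y_i-v_i$ for $i\in S$ and $z_i=y_i$ otherwise. In each coordinate, the farther of $0$ and $v_i$ is at distance at least $|v_i|/2$ from $y_i$. Therefore
\begin{equation}\label{region}
F(y)\le C\Pi_S(v)^{-s}\Pi_{S^c}(z)^{-s},\qquad
F(y-v)\le C\Pi_{S^c}(v)^{-s}\Pi_S(z)^{-s}.
\end{equation}
Apply \eqref{chernoff} with $\theta=\gamma/s$ and with $\theta=1-\gamma/s$. The integral over $z$ converges in both cases, because $\gamma>1$ and $s-\gamma>1$. The smaller of the two results bounds the integral over $R_S$ by the term $S$ of \eqref{pairbound}. If $n=2$ and $|v_1|\ge|v_2|$, each term is at most $C\langle v_1\rangle^{\gamma-s}\langle v_2\rangle^{-\gamma}\le CU(v)$.
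\end{IEEEproof}

Fix a lattice $\Lambda\subset\mathbb R^n$ with $|v_1\cdots v_n|\ge1$ for all nonzero $v\in\Lambda$. The canonical embedding of the integers of a totally real number field of degree $n$ has this property, since the product is a nonzero integer norm \cite{boutros,frolov}. For $n=2$ one can use the rotated square lattice
\begin{equation}\label{golden}
\Lambda=\{(\varphi a-b,\ a+\varphi b):a,b\in\mathbb Z\},\qquad\varphi=(1+\sqrt5)/2,
\end{equation}
whose coordinate product is $\varphi(a^2+ab-b^2)$. The $M$ points of $\Lambda$ nearest the origin have norm at most $C_0M^{1/n}$, with $C_0$ depending only on $\Lambda$.

\begin{theorem}\label{lattice}
Let $M\ge2$ and $\nu\le1/2$. Multiply these $M$ points by $L/(C_0M^{1/n})$ and use them equiprobably. This input is feasible and has $\Delta(X)\le C\nu^\beta\ell^{n-2}$. Consequently,
\begin{equation}\label{order}
\Delta^*\asymp\nu^{(1+\alpha)/2}\big(\log\min\{M,1/\nu\}\big)^{n-2}.
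\end{equation}
\end{theorem}
\begin{IEEEproof}
All points have norm at most $L$, so the input is feasible. By \eqref{add}, its loss is at most the sum of $w(v)$ over the nonzero vectors of the scaled lattice with $\|v\|_\infty\le2L$. These satisfy $|v_1\cdots v_n|\ge R:=L^n/(C_0^nM)\asymp1/\nu$.

Group the vectors into cells $2^{j_i}\le\langle v_i\rangle<2^{j_i+1}$ with integers $j_i\ge0$, and put $m=\sum_ij_i$. A cell lies in a centered open box of volume $4^n2^m$. A half-open axis-parallel box of volume at most $R$ contains at most one lattice point. Slicing the centered box and excluding the origin shows that the cell has at most $4^n2^m/R$ nonzero lattice points. It has none unless $m\ge m_0$, where $m_0$ is the least nonnegative integer with $4^n2^{m_0}>R$.

We have $j_i\le J:=\lfloor\log_2(2L)\rfloor$. For $m\ge m_0$, both $0\le j_i\le m$ and $0\le J-j_i\le nJ-m\le C\log M$ hold. Given $m$, each $j_i$ thus takes at most $Q_m=\min\{m+1,C\log M\}$ values.

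Write $j_S=\sum_{i\in S}j_i$. On the cell, the term $S$ of \eqref{pairbound} is at most
\[
C\,2^{-\beta m}\,2^{-(\beta-\gamma)|2j_S-m|}.
\]
If $S$ is nonempty and proper, at most $Q_m^{n-2}$ cells share the same $m$ and $j_S$. The last factor then sums to at most $CQ_m^{n-2}$ over the cells with given $m$. For the other two sets $S$, it sums to at most $Q_m^{n-1}2^{-(\beta-\gamma)m}\le CQ_m^{n-2}$. Since $Q_m\le C\ell\,(m-m_0+1)$,
\[
\Delta(X)\le\frac CR\sum_{m\ge m_0}2^{(1-\beta)m}Q_m^{n-2}\le CR^{-\beta}\ell^{n-2}.
\]
Theorem \ref{converse} gives the other half of \eqref{order}.
\end{IEEEproof}

\subsection{Asymptotic analysis}
Now let $n=2$. For $v_1v_2\ne0$ define
\begin{equation}\label{W}
W(v)=2c_f\int_{\mathbb R^2}\cH\big(|v_1|^{-s}f(z_2),\ |v_2|^{-s}f(z_1)\big)dz,
\end{equation}
and put $W=\infty$ on the axes. By \eqref{chernoff} with $\theta=1/2$, the integral is finite. The potential $W$ is homogeneous of degree $-s$. The \emph{energy} of a configuration is $\cW(x_1,\dots,x_m)=\sum_{i<j}W(x_i-x_j)$.

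\begin{lemma}\label{limit}
Fix $m$. Let $x_1^\lambda,\dots,x_m^\lambda\in\mathbb R^2$ be distinct, with $x_j^\lambda\to x_j$ along a sequence $\lambda\to\infty$. Then, in $[0,\infty]$,
\[
\lambda^s\cE(\{\lambda x_1^\lambda,\dots,\lambda x_m^\lambda\})\to\cW(x_1,\dots,x_m).
\]
\end{lemma}
\begin{IEEEproof}
If some $x_i-x_j$ with $i\ne j$ lies on an axis, apply Lemma \ref{overlap}(c) with $B$ proportional to $\lambda$ and $b=o(\lambda)$. It shows that the limit is infinite. Assume from now on that there is no such pair.

For each ordered pair $i\ne j$, put $v=x_j-x_i$ and $y=\lambda(x^\lambda_{j,1},x^\lambda_{i,2})+z$. For fixed $z$, \eqref{tail} gives
\[
\lambda^sF(y-\lambda x_i^\lambda)\to c_f|v_1|^{-s}f(z_2),\qquad
\lambda^sF(y-\lambda x_j^\lambda)\to c_f|v_2|^{-s}f(z_1).
\]
For fixed $K$, the squares $\|z\|_\infty\le K$ belonging to different ordered pairs are eventually disjoint. On each square keep only these two arguments of $\cH$. Fatou's lemma, followed by $K\to\infty$, gives a lower limit of at least $\cW$.

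By \eqref{add}, it suffices to prove the upper limit for one pair. Use the regions $R_S$ from the proof of Lemma \ref{pair}. On $R_{\{1\}}$ and $R_{\{2\}}$, \eqref{chernoff} with $\theta=1/2$ and \eqref{region} bound $\lambda^s\cH$ by a fixed multiple of the integrable function $\Pi(z)^{-\beta}$. By dominated convergence, each of these regions contributes $W(v)/2$ in the limit. The other two regions contribute $O(\lambda^s\lambda^{2(\gamma-s)})$, which tends to zero.
\end{IEEEproof}

\begin{theorem}\label{fixed}
For $n=2$ and fixed $M\ge2$,
\begin{equation}
\lim_{P_0\to\infty}P_0^{(1+\alpha)/p}\Delta^*=\frac1M\min\Big\{\cW(x_1,\dots,x_M):\sum_j\|x_j\|^p\le M\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Dilate any admissible configuration of finite energy by $L$ and use it equiprobably. By Lemma \ref{limit}, the upper limit is at most the infimum on the right.

Conversely, take inputs with $\Delta(X)=\Delta^*+o(L^{-s})$ along a sequence attaining the lower limit. Their loss tends to zero, so their probabilities tend to $1/M$. Their points, divided by $L$, are bounded and converge along a subsequence to an admissible configuration. Lemma \ref{reduce} with arbitrarily small $\epsilon$ and Lemma \ref{limit} show that the lower limit is at least the energy of this configuration divided by $M$. This also shows that the minimum is attained.
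\end{IEEEproof}

\textbf{Remarks}: Neither independence nor the restriction on $\alpha$ can simply be dropped. Cutting the cube in \eqref{core} into $2^{nr}$ subcubes always gives $cM$ disjoint pairs at distance at most $B\asymp\nu^{-1/n}$. Integrate over a ball of radius $B$ around one point of each pair. For independent noise with $\alpha<1$ this gives $\Delta^*\ge c\nu^\alpha$, so \eqref{order} fails. For isotropic planar noise with density of order $\langle\|y\|\rangle^{-2-\alpha}$ it gives $\Delta^*\ge c\nu^{\alpha/2}$.

\section{Optimal constellation shaping}
We keep $n=2$ and let the constellation grow. Let $e_m$ be the infimum of the energy of $m$ points in $[0,1]^2$, and define
\begin{equation}
\kappa=\liminf_{m\to\infty}e_m/m^{1+\beta}.
\end{equation}
This constant depends only on $f$. Applying Theorems \ref{converse} and \ref{lattice} to dilates of an $m$-point configuration, and passing to the limit by Lemma \ref{limit}, gives $e_m\asymp m^{1+\beta}$ for $m\ge2$. Hence $0<\kappa<\infty$.

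For a probability law $\mu$ on $\mathbb R^2$ with density $g$, put $G(\mu)=G(g)=\int g^{1+\beta}$. If $\mu$ has no density, put $G(\mu)=\infty$. Let
\begin{equation}\label{gstar}
g_*(x)=b_*\Big(1-\frac{\|x\|^p}{r_*^p}\Big)_+^{1/\beta},\quad
r_*^p=1+\frac p2\Big(1+\frac1\beta\Big),\quad
b_*=\frac{p}{2\pi r_*^2\,\mathrm B(2/p,1+1/\beta)},
\end{equation}
where $\mathrm B$ is the beta function. Polar integration gives $\int g_*=\int\|x\|^pg_*=1$ and $G(g_*)=b_*^\beta(1-r_*^{-p})$.

Among laws with $p$-th moment at most one, $g_*$ is the unique minimizer of $G$. This is a known moment-entropy inequality \cite{lyz}. It follows from strict convexity:
\begin{equation}\label{minimizer}
\frac{G(g)-G(g_*)}{1+\beta}\ge\int g_*^\beta(g-g_*)\ge b_*^\beta\int\Big(1-\frac{\|x\|^p}{r_*^p}\Big)(g-g_*)\ge0.
\end{equation}

\begin{theorem}\label{shape}
Let $n=2$, and let $M\to\infty$ and $\nu\to0$ at arbitrary relative rates.

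(a) $\nu^{-\beta}\Delta^*\to\kappa G(g_*)$, and equiprobable inputs attain this limit.

(b) If the inputs are feasible and $X/L$ converges in law to $\mu$, then $\liminf\nu^{-\beta}\Delta(X)\ge\kappa G(\mu)$.

(c) If the inputs are feasible and $\Delta(X)/\Delta^*\to1$, then $X/L$ converges in law to the density $g_*$.
\end{theorem}

We prove achievability with GS alone, and then the converse with arbitrary PS allowed.

\subsection{Geometric shaping}
We tile the signal region with copies of a low-energy pattern. Aligned copies would share coordinates and have infinite energy. We therefore shift them at random and discard the few points that remain nearly aligned.

\begin{IEEEproof}[Proof of the upper limit in Theorem \ref{shape}(a)]
Let $g$ be a density equal to $g_i>0$ on finitely many grid squares $Q_i$ and zero elsewhere, with $\int\|x\|^pg<1$. Contracting $g_*$ slightly and averaging it over a fine grid makes $G(g)$ arbitrarily close to $G(g_*)$. Fix $0<\eta<1/8$ with $(1+2\eta)\int\|x\|^pg<1$.

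For arbitrarily large $m$ there is a pattern of $m$ points in $[2\eta,1-2\eta]^2$ with energy at most $(1-4\eta)^{-s}(\kappa+\eta)m^{1+\beta}$. We fix such an $m$ below, independently of $M$ and $\nu$. Put $\lambda=\sqrt{m/\nu}$, so that $\lambda\to\infty$ and $\lambda^{-s}m^\beta=\nu^\beta$.

\emph{Construction.} Dilate each $Q_i$ about the origin by $L/\lambda=\sqrt{M/m}$. Cut it into
\[
\Big\lceil\sqrt{(1+2\eta)g_i|Q_i|M/m}\Big\rceil^2
\]
equal square tiles. Their side $t_i$ tends to $((1+2\eta)g_i)^{-1/2}$. Place a copy of the pattern, scaled by $t_i$, in each tile. Shift each copy by an independent uniform vector in $[-\eta t_i,\eta t_i]^2$. This produces at least $(1+2\eta)M$ points.

\emph{Expurgation.} For a point $x$, let $V(x)=\sum U(x-x')$, summed over the points $x'$ in other tiles. These points are independent of $x$. For large $M$ they satisfy $\|x-x'\|_\infty\ge c_1$, and their mean density is at most $C_1m$ everywhere. Here $c_1,C_1$ may depend on $g$ and $\eta$, but not on $m$. With $K=\eta m^\beta$,
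\begin{align*}
\Pr\{V(x)\ge K\}&\le C_1m\int_{\|v\|_\infty\ge c_1}\min\{U(v)/K,1\}\,dv\\
&\le CC_1mK^{-1/\gamma}\int_{c_1}^\infty t^{1-s/\gamma}dt=O(m^{1-\beta/\gamma}).
\end{align*}
The second line uses $\int_{\mathbb R}\min\{a|z|^{-\gamma},1\}dz=Ca^{1/\gamma}$ in the smaller coordinate. The last integral converges because $s/\gamma>2$.

Since $\beta>\gamma$, we can fix $m$ so that this probability is at most $\eta/2$. For some choice of shifts, at least $(1-\eta/2)(1+2\eta)M\ge M$ points then have $V(x)<K$. Keep $M$ of them, multiply them by $\lambda$, and use them equiprobably.

\emph{Cost and loss.} The final tiles have diameter $o(L)$. Hence
\[
\mathbb E\|X\|^p\le(1+2\eta+o(1))P_0\int\|x\|^pg,
\]
so the input is eventually feasible. We bound its loss by \eqref{add}. By Lemma \ref{pair} and the homogeneity of $U$, pairs from different tiles contribute at most $C\lambda^{-s}K=C\eta\nu^\beta$, with $C$ independent of $\eta$. For pairs within a tile, apply Lemma \ref{limit} to each of the finitely many pairs of the pattern. Summing over the tiles gives
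\[
\limsup\nu^{-\beta}\Delta(X)\le\frac{(\kappa+\eta)(1+2\eta)^{1+\beta}}{(1-4\eta)^s}G(g)+C\eta.
\]
Let $\eta\to0$, and then let $G(g)\to G(g_*)$.
\end{IEEEproof}

\subsection{Probabilistic shaping}
Qi and Wang \cite{qi} argue heuristically that PS is not needed at high SNR. The converse below shows that, in the regime of Theorem \ref{shape}, PS does not improve even the leading coefficient once the locations are optimized.

\begin{IEEEproof}[Completion of the proof of Theorem \ref{shape}]
Fix $0<\kappa'<\kappa$, and choose $m_0$ such that $e_m>\kappa'm^{1+\beta}$ for all $m\ge m_0$. Lemma \ref{limit} and compactness give the following for each fixed $m\ge m_0$ and all large $\lambda$: any $m$ points in an axis-parallel square of side $\lambda$ have $\lambda^s\cE\ge\kappa'm^{1+\beta}$.

We need a form that is uniform in $m$. Fix $u_0>0$. We claim that for all large $\lambda$, every finite set $A'$ in such a square satisfies
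\begin{equation}\label{cell}
\lambda^s\cE(A')\ge\kappa'\big[(1+\beta)u^\beta|A'|-\beta u^{1+\beta}-m_0^{1+\beta}\big],\qquad0\le u\le u_0.
\end{equation}
Choose an integer $m_1\ge m_0$ with $m_1^\beta\ge(1+\beta)u_0^\beta$. For the finitely many sizes $m=|A'|<2m_1$, the claim follows from the tangent inequality $m^{1+\beta}\ge(1+\beta)u^\beta m-\beta u^{1+\beta}$. A larger set splits into groups with sizes in $[m_1,2m_1)$. Then \eqref{add} gives $\lambda^s\cE(A')\ge\kappa'm_1^\beta|A'|$, which proves the claim.

To prove (b), pass to a subsequence attaining the lower limit, which we may assume finite. Then $\Delta(X)\to0$, and Lemma \ref{reduce} applies with $\epsilon\to0$. It gives sets $A$ with $\Delta(X)\ge(1-o(1))\cE(A)/M$. The measure $M^{-1}\sum_{x\in A}\delta_{x/L}$ differs from the law of $X/L$ by $o(1)$ in total variation, so it converges weakly to $\mu$.

Fix a continuous compactly supported function $\psi\ge0$ and a number $K>0$. Partition the plane into squares of side $\lambda=\sqrt{K/\nu}$. Note that $\lambda\to\infty$ and $\lambda/L=\sqrt{K/M}\to0$. In the square centered at $z$, apply \eqref{cell} with $u=K\psi(z/L)$. Omit the squares with $u=0$, which leaves at most $C_\psi M/K$ squares for large $M$. Sum by \eqref{add} and divide by $MK^\beta$. Weak convergence and Riemann summation give
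\[
\liminf\nu^{-\beta}\Delta(X)\ge\kappa'\Big[(1+\beta)\int\psi^\beta d\mu-\beta\int\psi^{1+\beta}dx-C_\psi(m_0/K)^{1+\beta}\Big].
\]
Let $K\to\infty$ and then $\kappa'\to\kappa$.

The resulting bracket is bounded uniformly in $\psi$. Taking $\psi=|\phi|^{1/\beta}$ shows that $\phi\mapsto\int\phi\,d\mu$ is bounded in the $L^{1+1/\beta}$ norm on continuous compactly supported functions. Thus $\mu$ has a density $g\in L^{1+\beta}$. Letting $\psi\to g$ in $L^{1+\beta}$ proves (b).

Finally, the moment constraint makes the laws of $X/L$ tight, and every limit has $p$-th moment at most one. Applying (b) and \eqref{minimizer} to nearly optimal inputs gives the lower limit in (a). Under the hypothesis of (c), every subsequential limit $\mu$ has $G(\mu)\le G(g_*)$, so its density is $g_*$.
\end{IEEEproof}

\section{Comparisons}
This section evaluates the theorems for $n=2$ at the values $\alpha=1.5$ and $p=1.1$, both taken from the simulations of \cite{qi}. The figures come from the formulas above.

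First consider the power needed to come within a small $\delta$ of $\log M$. By Theorem \ref{product}, a Kronecker product with any PS needs
\[
P_0\ge cM^{p/2}\delta^{-p/\alpha}.
\]
By Theorem \ref{lattice}, the least possible power satisfies
\[
P_0\asymp M^{p/2}\delta^{-p/(1+\alpha)},
\]
and the lattice \eqref{golden} attains this order without iteration. Up to an additive constant, the product therefore pays at least $10p/(\alpha(1+\alpha))\approx2.9$ dB in $P_0$ for each tenfold reduction of $\delta$. This penalty is unbounded as $\delta\to0$.

Next consider any feasible design, product or not, for which $X/L$ converges in law to a generalized Gaussian density $g$ as $M\to\infty$ and $\nu\to0$. By Theorem \ref{shape}, its loss exceeds the optimum asymptotically by a factor of at least $G(g)/G(g_*)>1$. For the radial density $g\propto\exp(-2\|x\|^p/p)$, which has unit $p$-th moment,
\[
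G(g)=\Big(\frac{p\,(2/p)^{2/p}}{2\pi\Gamma(2/p)}\Big)^{\beta}(1+\beta)^{-2/p},
\]
and the factor is about $1.48$. This is consistent with the capacity result of \cite{qi}, which places no limit on the number of points.

\section{Conclusions}
For independent mixed noise samples with $\alpha>1$ and $\nu\le1/2$, we found the order of the least loss of an $M$-point constellation in every even dimension, including its logarithmic factor. Kronecker products miss the optimal exponent. In the plane we identified the limiting design criterion and, for $M\to\infty$ and $\nu\to0$, the unique optimal shaping density. The constant $\kappa$ is characterized variationally but not evaluated, and we do not know whether a lattice attains it. The results concern rates near $\log M$ and do not quantify the gain at moderate SNR.

\end{document}
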